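# A SHORT PROOF OF GLOBAL CONVERGENCE OF A REGULARIZED NEWTON METHOD FOR EQUALITY CONSTRAINED OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** A short proof is given of Zhang's global convergence theorem for a regularized Newton method with equality constraints. The assumptions are the original ones: the problem functions and their first two derivatives are bounded on a convex set containing the iterates, the multipliers and regularized Hessians are bounded, and the constraint Jacobians have uniformly full row rank. On an infinite run, the constraint violation tends to zero, and the gradient of the Lagrangian tends to zero along a subsequence. The proof compares the sum of the step sizes with the length of the path of iterates. It needs no splitting of the step and no preliminary lower bound on the step sizes. An example shows that the passage to a subsequence cannot be avoided.

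**Keywords:** constrained optimization; regularized Newton method; line search; global convergence

**2010 MR Subject Classification:** 65K05; 90C30

## 1 Introduction

The subject of this paper is the possibly nonconvex problem

$$\min f(x)\quad\text{s.t.}\quad c(x)=0, \tag{1.1}$$

where $f:R^n\to R$, $c:R^n\to R^m$ and $m\le n$.

Regularized Newton methods for unconstrained problems were studied by Li et al. [2] in the convex case and by Ueda and Yamashita [3] in the nonconvex case. Zhang [1] extended them to (1.1), with a merit function and a model reduction test of the type used by Byrd, Curtis and Nocedal [4]. Under Assumptions 3.1–3.4 below, the main result of [1] states that every infinite run satisfies

$$\lim_{k\to\infty}\|c(x_k)\|=0,\qquad \liminf_{k\to\infty}\|\nabla f(x_k)+\nabla c(x_k)\lambda_k\|=0. \tag{1.2}$$

The proof in [1], the only one known to us, rests on five lemmas. It splits the step into normal and tangential parts, bounds the step sizes from below, counts the iterations with large constraint violation, and expands the gradient of the Lagrangian in the primal and dual steps. The same splitting appears in the analyses of related methods by Berahas et al. [5] and by Smee and Roosta [6].

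Our aim is to derive (1.2) from one lemma and the following observation. Let $T$ be the sum of the first $N$ step sizes and $\ell$ the length of the corresponding path. If the optimality residual stays away from zero, then descent of the merit function gives $\ell\le C\sqrt T$, while the Newton equation gives $T\le C(1+\ell)$. So both remain bounded. The iterates then converge and the step sizes tend to zero, which backtracking does not permit.

This route also removes a difficulty. The step size bound in [1] uses a uniform Taylor estimate at rejected trial points, although only the iterates are assumed to lie in the set where the derivatives are bounded. In [5] the trial points are explicitly required to lie in that set. No such requirement is needed here.

Several ingredients are borrowed. Summing the Armijo inequalities and the recursion for the dual residual are as in [1]; see also [4]. The interpretation of the Newton step as a quadratic minimizer is standard [7, Chapter 18], as is the use of the last rejected step [8, Proposition 1.2.1]. Passing from a lower limit to a limit by controlling path length is familiar from trust region theory [7, Chapter 4]. Everything we use from these sources is proved below.

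We write $g=\nabla f$ and $A=\nabla c^T$, and a subscript $k$ means evaluation at $x_k$. Norms are Euclidean. The letter $C$ denotes positive constants that do not depend on the iteration and may change from line to line.

Section 2 recalls the algorithm, and Section 3 proves (1.2) for twice continuously differentiable $f$ and $c$. Section 4 covers the case in which second derivatives exist only on the convex set containing the iterates, and gives the example.

## 2 Statement of the Algorithm

Let $H_k$ be the Hessian of $f+\lambda_k^Tc$ at $x_k$. For a fixed $\beta>0$, put

$$s_k=g_k+A_k^T\lambda_k,\qquad E_k=\|s_k\|+\|c_k\|,\qquad \rho_k=\min(\beta,E_k),$$

$$W_k=H_k+\big(\max\{0,-\lambda_{\min}(H_k)\}+\rho_k\big)I .$$

Thus $d^TW_kd\ge\rho_k\|d\|^2$ for all $d$. The merit function and the quadratic model are

$$\Phi(x,\mu)=f(x)+\mu\|c(x)\|,\qquad q_k(d)=g_k^Td+\tfrac12d^TW_kd .$$

**Algorithm A** ([1]). Choose $\sigma,\eta,\theta,r\in(0,1)$, $\beta>0$, $\mu_0>0$, $x_0$ and $\lambda_0$. For $k=0,1,\dots$, perform the following steps.

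**Step 1** Stop if $E_k=0$.

**Step 2** Find $(d_k,\delta_k)$ from

$$W_kd_k+A_k^T\delta_k=-s_k,\qquad A_kd_k=-c_k. \tag{2.1}$$

**Step 3** Test whether

$$q_k(d_k)\le(1-\sigma)\mu_k\|c_k\|. \tag{2.2}$$

If not, reset $\mu_k=q_k(d_k)/\big((1-\sigma)\|c_k\|\big)+\theta$.

**Step 4** Put $\Delta_k=-g_k^Td_k+\mu_k\|c_k\|$. Let $\alpha_k$ be the largest $t\in\{1,r,r^2,\dots\}$ such that

$$\Phi(x_k+td_k,\mu_k)\le\Phi(x_k,\mu_k)-\eta t\Delta_k. \tag{2.3}$$

**Step 5** Put $x_{k+1}=x_k+\alpha_kd_k$, $\lambda_{k+1}=\lambda_k+\alpha_k\delta_k$ and $\mu_{k+1}=\mu_k$.

The test (2.2) is a rearrangement of the test $\Delta_k\ge\frac12d_k^TW_kd_k+\sigma\mu_k\|c_k\|$ in [1]. To interpret (2.3), define $R_k(t)$ for $0\le t\le1$ by

$$\Phi(x_k+td_k,\mu_k)=\Phi(x_k,\mu_k)-t\Delta_k+R_k(t).$$

Since $\|c_k+tA_kd_k\|=(1-t)\|c_k\|$, we have

$$|R_k(t)|\le|f(x_k+td_k)-f_k-tg_k^Td_k|+\mu_k\|c(x_k+td_k)-c_k-tA_kd_k\|. \tag{2.4}$$

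Hence $R_k(t)=o(t)$ for each $k$, and $-\Delta_k$ is the directional derivative of the merit function. So (2.3) is the Armijo rule of [1], and it holds exactly when $R_k(t)\le(1-\eta)t\Delta_k$.

## 3 Global Convergence

In this section $f$ and $c$ are twice continuously differentiable, and the four assumptions of [1] are in force.

**Assumption 3.1** All iterates $x_k$ belong to a convex set $\mathcal A$, which may be unbounded.

**Assumption 3.2** On $\mathcal A$, the functions $f$ and $c$ are bounded together with their derivatives of orders one and two.

**Assumption 3.3** Both $\|\lambda_k\|$ and $\|W_k\|$ are bounded in $k$.

**Assumption 3.4** There is $\gamma>0$ such that every $A_k$ has rank $m$ and smallest singular value at least $\gamma$.

The first two assumptions make $c$, $g$ and $A$ Lipschitz continuous on $\mathcal A$. The lemma records what the merit function contributes to the proof.

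**Lemma 3.1** Under Assumptions 3.1–3.4, Algorithm A is well defined. On an infinite run, $\mu_k$ is eventually constant and

$$\sum_{k}\tau_k<\infty,\qquad\text{where }\ \tau_k:=\alpha_k\big(\rho_k\|d_k\|^2+\|c_k\|\big). \tag{3.1}$$

**Proof** If $E_k>0$, then $W_k$ is positive definite and (2.1) has a unique solution. This system says that $d_k$ minimizes $q_k$ on $\{d:A_kd=-c_k\}$, with multiplier $\lambda_k+\delta_k$. The shortest vector $v_k$ in that set has $\|v_k\|\le\|c_k\|/\gamma$. As $g_k$, $W_k$ and $c_k$ are bounded,

$$q_k(d_k)\le q_k(v_k)\le C\|c_k\|.$$

So (2.2) can fail only if $c_k\ne0$ and $\mu_k<C/(1-\sigma)$. Each reset restores (2.2) and raises $\mu_k$ by more than $\theta$. There are therefore finitely many resets, and after Step 3 we always have

$$\Delta_k\ge\tfrac12\rho_k\|d_k\|^2+\sigma\mu_k\|c_k\|. \tag{3.2}$$

If $d_k\neq0$, then $\Delta_k>0$ and (2.3) holds for small $t$. If $d_k=0$, then $c_k=0$, $\Delta_k=0$ and $\alpha_k=1$.

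Once $\mu_k$ has reached its final value $\mu$, each iteration lowers $\Phi(\cdot,\mu)$ by at least $\eta\min(\frac12,\sigma\mu)\tau_k$. This function is bounded below on $\mathcal A$, so (3.1) follows. ∎

We treat stationarity first, because feasibility will follow from it.

**Theorem 3.1** Under Assumptions 3.1–3.4, every infinite run of Algorithm A satisfies $\liminf_{k\to\infty}E_k=0$. In particular, $\liminf_{k\to\infty}\|g_k+A_k^T\lambda_k\|=0$.

**Proof** Suppose not. Since every $E_k$ is positive, there is $\varepsilon\in(0,\beta]$ with $E_k\ge\rho_k\ge\varepsilon$ for all $k$. Put

$$T_N=\sum_{k<N}\alpha_k,\qquad \ell_N=\sum_{k<N}\alpha_k\|d_k\|=\sum_{k<N}\|x_{k+1}-x_k\|.$$

The Cauchy–Schwarz inequality and (3.1) give

$$\ell_N^2\le T_N\sum_k\alpha_k\|d_k\|^2\le CT_N. \tag{3.3}$$

The maps $x\mapsto g(x)+A(x)^T\lambda_{k+1}$ have a common Lipschitz constant on $\mathcal A$. By (2.1) and the boundedness of $W_k$, it follows that

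$$s_{k+1}=g_k+A_k^T\lambda_{k+1}+O(\alpha_k\|d_k\|)=(1-\alpha_k)s_k+O(\alpha_k\|d_k\|).$$

Also $\|c_k\|=\|A_kd_k\|\le C\|d_k\|$. Hence $\alpha_kE_k\le\|s_k\|-\|s_{k+1}\|+C\alpha_k\|d_k\|$, and summation yields

$$\varepsilon T_N\le\|s_0\|+C\ell_N. \tag{3.4}$$

By (3.3) and (3.4), $T_N$ and $\ell_N$ are bounded. Thus $\sum_k\alpha_k<\infty$, and $x_k$ converges to a point $\bar x$.

For large $k$ we have $\alpha_k<1$, so $d_k\ne0$ and the trial value $t_k=\alpha_k/r$ was rejected. Moreover $t_kd_k=(x_{k+1}-x_k)/r\to0$. The segment from $x_k$ to $x_k+t_kd_k$ therefore lies eventually in the closed unit ball about $\bar x$, where the second derivatives of $f$ and $c$ are bounded. From (3.2), the rejection of $t_k$ and (2.4), we obtain

$$\tfrac12(1-\eta)\varepsilon\,t_k\|d_k\|^2\le(1-\eta)t_k\Delta_k<R_k(t_k)\le Ct_k^2\|d_k\|^2. \tag{3.5}$$

This is impossible, because $t_k\to0$. ∎

For feasibility, we show that the total amount by which $\|c_k\|^2$ can fall from index $k$ onward tends to zero.

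**Theorem 3.2** Under Assumptions 3.1–3.4, every infinite run of Algorithm A satisfies $\lim_{k\to\infty}\|c_k\|=0$.

**Proof** Since $c_k$ is bounded and $\rho_k\ge\min(\beta,\|c_k\|)$, we have $\|c_k\|\le C\rho_k$. The Lipschitz continuity of $c$ and the inequality $2\|d_k\|\le1+\|d_k\|^2$ then give

$$\|c_k\|^2-\|c_{k+1}\|^2\le2\|c_k\|\,\|c_{k+1}-c_k\|\le C\alpha_k\|c_k\|\big(1+\|d_k\|^2\big)\le C\tau_k .$$

Thus $\|c_k\|^2\le\|c_j\|^2+C\sum_{i\ge k}\tau_i$ for all $j>k$. Theorem 3.1 gives $\liminf_j\|c_j\|=0$, so $\|c_k\|^2\le C\sum_{i\ge k}\tau_i$. The right side tends to zero by (3.1). ∎

This completes the proof of (1.2).

## 4 Smoothness and Sharpness

Second derivatives outside $\mathcal A$ were used only in the last inequality of (3.5). If the trial points lie in $\mathcal A$, as the uniform Taylor estimate in [1] tacitly requires, that inequality follows from Assumption 3.2 and nothing needs to be added. Read literally, however, [1] assumes only continuous differentiability outside $\mathcal A$ and places no condition on the trial points. The next result covers this reading too.

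**Proposition 4.1** Under Assumptions 3.1–3.4, Theorems 3.1 and 3.2 remain valid if $f$ and $c$ are continuously differentiable on $R^n$ and twice differentiable at the points of $\mathcal A$.

**Proof** Only the contradiction drawn from (3.5) has to be replaced. Uniform continuity of $g$ and $A$ near $\bar x$ gives $R_k(t_k)=o(t_k\|d_k\|)$. The first two inequalities of (3.5) then show that $d_k\to0$.

Put $y_k=\lambda_k+\delta_k$. Since $A_k^Ty_k=-g_k-W_kd_k$, Assumption 3.4 makes $y_k$ bounded. Let $y$ be a cluster point. Passing to the limit in (2.1) gives $g(\bar x)+A(\bar x)^Ty=0$ and $c(\bar x)=0$. By Lipschitz continuity on the closure of $\mathcal A$,

$$\begin{bmatrix}W_k&A_k^T\\A_k&0\end{bmatrix}\begin{bmatrix}d_k\\y_k-y\end{bmatrix}=-\begin{bmatrix}g_k+A_k^Ty\\c_k\end{bmatrix}=O(\|x_k-\bar x\|).$$

The matrices on the left lie in a compact set of invertible matrices, because $W_k$ and $A_k$ are bounded, $\lambda_{\min}(W_k)\ge\varepsilon$, and Assumption 3.4 holds. Hence $\|d_k\|\le C\|x_k-\bar x\|$, and so

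$$\|x_{k+1}-\bar x\|\ge(1-C\alpha_k)\|x_k-\bar x\|.$$

As $\sum_k\alpha_k<\infty$, for large $j$ the product $\prod_{k\ge j}(1-C\alpha_k)$ and all its factors are positive. Thus $x_k\to\bar x$ forces $x_j=\bar x$, and hence $d_j=0$, for all large $j$. This contradicts the rejection of $t_j$. ∎

Finally, the lower limit in (1.2) cannot be replaced by a limit under the same assumptions.

**Example 4.1** Take $\beta=1$ and $\eta\le\frac12$. Define $u_{-1}=u_0=0$ and $u_{k+1}=u_k+h_k$ for $k\ge0$, where $h_k=\frac12$ for even $k$ and $h_k=1/(1+e^{u_k})$ for odd $k$.

Let $\psi=0$ on $(-\infty,0]$ and $\psi=j\bmod2$ on $[u_{2j-1},u_{2j}]$ for $j\ge1$. The remaining intervals all have length $\frac12$. Fill them with translates of two fixed $C^\infty$ transitions whose derivatives all vanish at the endpoints. Then $\psi$, $\psi'$ and $\psi''$ are bounded, and $\psi'(u_k)=0$. Consider

$$f(u,z)=e^{-u}+z\psi(u),\qquad c(u,z)=z,\qquad x_0=(0,0),\qquad\lambda_0=0.$$

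We show by induction that $x_k=(u_k,0)$ and $\lambda_k=-\psi(u_{k-1})$. At such a point,

$$H_k=\operatorname{diag}(e^{-u_k},0),\qquad s_k=\big(-e^{-u_k},\ \psi(u_k)-\psi(u_{k-1})\big).$$

The second entry of $s_k$ is $0$ for even $k$ and $\pm1$ for odd $k$, so $\rho_k$ equals $e^{-u_k}$ and $1$ respectively. In both cases (2.1) gives $d_k=(h_k,0)$ and $\lambda_k+\delta_k=-\psi(u_k)$. The unit step is accepted, since $1-e^{-h}\ge h/2$ on $[0,1]$, and this completes the induction.

Assumptions 3.1–3.4 hold with $\mathcal A=[0,\infty)\times\{0\}$, yet $\|s_k\|\ge1$ for every odd $k$.

## 5 Conclusions

Under the assumptions of [1], global convergence of Algorithm A follows from one summability lemma and the two inequalities (3.3) and (3.4) between total step size and path length. Neither boundedness of the iterates nor a condition on rejected trial points is required. Example 4.1 shows that these assumptions do not force the whole sequence of Lagrangian gradients to tend to zero.
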